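\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\cn}[3]{\|#1\|_{C^{#2}_tC^{#3}_x}}

\begin{document}

\title{A short proof of the error bounds for Physics Informed Neural
Networks (PINNs) approximating nonlinear dispersive PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Koley, Mishra and Molinaro bounded the generalization error of PINNs for
nonlinear dispersive PDEs in terms of training and quadrature errors. We derive
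their KdV-Kawahara and Camassa-Holm bounds, with the original hypotheses and
constants, from one pointwise balance law each. Their Benjamin-Ono bound, whose
proof treats the network as periodic, follows in the same way. For non-periodic
networks we show that it needs one more boundary residual, and prove it in that
form. For the Kawahara equation, a second multiplier gives a bound that is
linear in the training error.
\end{abstract}

\section{Introduction}
Neural networks are now a common ansatz for solutions of partial differential
equations. \emph{Physics informed neural networks} (PINNs) \cite{Lag,RPK} are
trained by making the residuals of the equation, the initial condition and the
boundary conditions small at finitely many points. One therefore needs to know
that small residuals at these points force a small error. Mishra and Molinaro
\cite{MM} obtained results of this kind by combining the stability of the PDE
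with a quadrature estimate.

Bai, Koley, Mishra and Molinaro \cite{BKMM} carried out this program for
dispersive equations. Their main result \cite[Theorem 3.2]{BKMM} is an explicit
error bound for the KdV-Kawahara equation. It has companions for the
Camassa-Holm and Benjamin-Ono equations \cite[Theorems 4.2 and 5.2]{BKMM}. Each
proof expands every quadratic term into three products, integrates by parts and
estimates term by term, and ends with its own Gronwall argument.

The closest later work that we know is by Gao and Zakharian \cite{GZ}. They place
this argument in a theory of submonotone operators on smooth Banach spaces,
verify its hypotheses operator by operator, and obtain different constants. See
also \cite{HU} for bounds based on semigroups, and \cite{FMV} for generalized KdV
equations on the line, which are treated with Kenig-Ponce-Vega estimates.

In this paper we shorten the proofs. We keep the energy method, but regard the
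network as a \emph{coefficient}, so that the error solves a linear equation and
nothing has to be expanded. This has the following consequences.
\begin{itemize}
\item For KdV-Kawahara, the proof is one pointwise identity and one estimate of
its flux.
\item For Camassa-Holm, we use the momentum $u-u_{xx}+\kappa$ of \cite{CH}. Two
expressions replace the nine products of \cite{BKMM}, and the one with the
network as coefficient contributes only a flux. This cancellation appears for
the highest order terms in \cite[Example 15]{GZ}; we apply it to the whole
equation at once.
\item For Benjamin-Ono, we subtract a quadratic polynomial from the error, a
classical device for Fourier series \cite{Lan}. No boundary values of the
Hilbert transform are needed.
\item A single integrating factor finishes all three proofs.
\end{itemize}
Only calculus and Parseval's identity are used.

The first two bounds are obtained exactly as stated in \cite{BKMM}. The third
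needs a qualification, because its proof in \cite{BKMM} uses periodicity of the
network. We recover it, with the same constants, whenever the slopes of the
network agree at the two ends of the period. For other networks we add the
mismatch of slopes to the boundary residual, and we show that the bound is false
without it.

Section \ref{sec:2} contains the notation and the common last step. Sections
\ref{sec:3}, \ref{sec:4} and \ref{sec:5} treat the three equations. The whole
proof of the main result consists of Lemma \ref{lem} and section \ref{sec:33}.
Sections \ref{sec:34} and \ref{sec:54} are supplements on which nothing else
depends.

\section{Physics Informed Neural Networks}
\label{sec:2}
\subsection{The setting}
Let $u$ be a classical solution of the PDE on $[0,1]\times[0,T]$, and let $u^*$
be the trained network, with $\tanh$ activation. We use only that $u^*$ is
smooth. We write $\|\cdot\|$ for the $L^2(0,1)$ norm at a fixed time and
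$|\cdot|_\infty$ for the supremum over the rectangle. As in \cite{BKMM},
\[
\cn{f}{m}{n}=\sum_{i\le m,\ j\le n}|\partial_t^i\partial_x^jf|_\infty .
\]
The error and the \emph{generalization error} are
\[
e=u^*-u,\qquad \er_G=\Big(\int_0^T\|e\|^2\,dt\Big)^{1/2}.
\]
Each equation comes with an interior residual $\res_{int}(x,t)$, a temporal
boundary residual $\res_{tb}(x)$ and a vector $\res_{sb}(t)$ of spatial boundary
residuals. The Euclidean length of $\res_{sb}(t)$ is denoted by $r(t)$.

\subsection{Quadrature rules}
For $\bullet\in\{int,tb,sb\}$, let $I_\bullet$ be the integral of
$|\res_\bullet|^2$ over its domain. A quadrature rule with nodes $y_n^\bullet$
and weights $w_n^\bullet>0$ defines the \emph{training error} $\er_T^\bullet$ by
\[
(\er_T^\bullet)^2=\sum_{n=1}^{N_\bullet}w_n^\bullet\,|\res_\bullet(y_n^\bullet)|^2 .
\]
Training seeks to minimize
$(\er_T^{tb})^2+(\er_T^{sb})^2+\lambda(\er_T^{int})^2$ for some $\lambda>0$,
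possibly with a regularization term. Throughout we make the quadrature
assumption of \cite[(3.8)--(3.10)]{BKMM}. For the squared residuals it reads
\begin{equation}\label{eq:quad}
\big|I_\bullet-(\er_T^\bullet)^2\big|\le
Q_\bullet:=C^\bullet_{quad}\,N_\bullet^{-\alpha_\bullet},
\end{equation}
where $\alpha_\bullet>0$ and $C^\bullet_{quad}$ depends on a $C^k$ norm of the
residual.

\subsection{An abstract estimate on the generalization error}
The three bounds of \cite{BKMM} all have the form
\begin{equation}\label{eq:bound}
\begin{aligned}
\er_G\le C_1\Big(&\er_T^{tb}+\er_T^{int}+C_2\,\er_T^{sb}+C_3(\er_T^{sb})^{1/2}\\
&+Q_{tb}^{1/2}+Q_{int}^{1/2}+C_2\,Q_{sb}^{1/2}+C_3\,Q_{sb}^{1/4}\Big),
\qquad C_1^2=T+2C_4T^2\exp(2C_4T),
\end{aligned}
\end{equation}
with constants $C_2,C_3,C_4\ge0$ that depend on the equation.

\begin{lemma}\label{lem}
Let $E$ be a Lipschitz function on $[0,T]$ with $E\ge\|e\|^2$ and $E(0)=I_{tb}$.
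Suppose that, for some constants $a,b,c\ge0$ and almost every $t$,
\begin{equation}\label{eq:energy}
E'\le 2\int_0^1e\,\res_{int}\,dx+ar+br^2+cE .
\end{equation}
Then \eqref{eq:bound} holds whenever $C_2^2\ge b$, $C_3^2\ge aT^{1/2}$ and
$2C_4\ge c+1$.
\end{lemma}
\begin{proof}
Since $2\int_0^1e\,\res_{int}\,dx\le E+\|\res_{int}\|^2$, the derivative of
$\exp(-2C_4t)E$ is at most $\|\res_{int}\|^2+ar+br^2$. Integrating and using
$\int_0^Tr\,dt\le(TI_{sb})^{1/2}$, we get
\[
\er_G^2\le T\max E\le
T\exp(2C_4T)\big(I_{tb}+I_{int}+C_2^2I_{sb}+C_3^2I_{sb}^{1/2}\big).
\]
The prefactor is at most $C_1^2$, because $\exp(s)\le1+s\exp(s)$. Now insert
\eqref{eq:quad} and use the subadditivity of the square root.
\end{proof}

\section{Korteweg-de Vries \& Kawahara equations}
\label{sec:3}
\subsection{The underlying PDEs}
With the normalization of \cite{BKMM}, the problem is
\begin{equation}\label{eq:kaw}
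\begin{gathered}
u_t+uu_x+u_{xxx}-u_{xxxxx}=0,\qquad u(x,0)=\bar u(x),\\
\big(u(0,t),\,u(1,t),\,u_x(0,t),\,u_x(1,t),\,u_{xx}(1,t)\big)
=\big(h_1(t),\dots,h_5(t)\big).
\end{gathered}
\end{equation}
Other coefficients, including the KdV case, are covered by Remark \ref{rem:kdv}.

\subsection{PINNs}
The residuals are the defects of $u^*$ in \eqref{eq:kaw}, namely
\begin{gather*}
\res_{int}=u^*_t+u^*u^*_x+u^*_{xxx}-u^*_{xxxxx},\qquad \res_{tb}=e(\cdot,0),\\
\res_{sb}=\big(e(0,t),\,e(1,t),\,e_x(0,t),\,e_x(1,t),\,e_{xx}(1,t)\big).
\end{gather*}

\subsection{Estimate on the generalization error}
\label{sec:33}
\begin{theorem}[{\cite[Theorem 3.2]{BKMM}}]\label{thm:kaw}
Let $u\in C^5([0,1]\times[0,T])$ solve \eqref{eq:kaw}. Then \eqref{eq:bound}
holds with
\begin{gather*}
C_2^2=|u|_\infty+1,\qquad
C_3^2=10\,T^{1/2}\big(\cn{u^*}{0}{4}+\cn{u}{0}{4}\big),\\
C_4=\cn{u^*}{0}{1}+\tfrac12\cn{u}{0}{1}+\tfrac12 .
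\end{gather*}
\end{theorem}
\begin{proof}
The error solves the linear equation
$e_t+ue_x+u^*_xe+e_{xxx}-e_{xxxxx}=\res_{int}$. Multiplied by $2e$, this is the
balance law
\begin{equation}\label{eq:law}
\begin{gathered}
(e^2)_t+F_x=2e\,\res_{int}+(u_x-2u^*_x)e^2,\\
F=ue^2+2e(e_{xx}-e_{xxxx})+e_x(2e_{xxx}-e_x)-e_{xx}^2,
\end{gathered}
\end{equation}
as one sees by differentiating $F$. Put $M=\cn{e}{0}{4}$. At each endpoint
$|e|,|e_x|\le r$, so the two middle terms of $F$ together have modulus at most
$2Mr$ there. The last term contributes $e_{xx}(1,t)^2-e_{xx}(0,t)^2\le Mr$ to
$F(0,t)-F(1,t)$. Hence
\[
F(0,t)-F(1,t)\le 5Mr+|u|_\infty r^2 .
\]
Integrating \eqref{eq:law} in $x$ thus gives \eqref{eq:energy} for $E=\|e\|^2$,
with $a=5M$, $b=|u|_\infty$ and $c=|u_x-2u^*_x|_\infty$. By the triangle
inequality, the stated constants meet the conditions of Lemma \ref{lem}.
\end{proof}

\begin{remark}\label{rem:kdv}
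For the dispersion $\alpha u_{xxx}-\beta u_{xxxxx}$ with $\alpha,\beta\ge0$, the
flux is
\[
F=ue^2+2e(\alpha e_{xx}-\beta e_{xxxx})+e_x(2\beta e_{xxx}-\alpha e_x)
-\beta e_{xx}^2,
\]
and the proof gives $a=5\max(\alpha,\beta)M$. For the KdV equation ($\beta=0$),
the three residuals $e(0,t)$, $e(1,t)$ and $e_x(1,t)$ suffice, since $e_x(0,t)$
enters $F(0,t)$ only through $-\alpha e_x(0,t)^2\le0$.
\end{remark}

\subsection{An estimate that is linear in the training error}
\label{sec:34}
The square root of $\er_T^{sb}$ in \eqref{eq:bound} comes from traces such as
$e_{xxxx}(0,t)$, which the loss does not control. They disappear if we multiply
by $x$ times a second primitive of $e$. The increasing weight is Kato's smoothing
device \cite{Kato}; for related estimates for fifth order equations on an
interval, see \cite{GG,CG}. The constants below involve no derivative of $u^*$,
except through $Q_\bullet$.

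\begin{theorem}\label{thm:lin}
In the setting of Theorem \ref{thm:kaw}, let
$\gamma=\frac12(1+|u+u^*|_\infty^2)$. Then
\[
\er_G^2\le\exp(\gamma T)\big(I_{tb}+2I_{int}+154\,I_{sb}\big),
\qquad\text{where } I_\bullet\le(\er_T^\bullet)^2+Q_\bullet .
\]
\end{theorem}
\begin{proof}
For $f\in C[0,1]$, let $Gf$ be the second primitive of $f$ that is orthogonal to
all affine functions in $L^2((0,1),x\,dx)$. It has at least two zeros, since
otherwise its product with some affine function would be positive almost
everywhere. So $(Gf)'$ also has a zero, and therefore $|(Gf)'|\le\|f\|$ and
$|Gf|\le\|f\|$ on $[0,1]$.

Let $w=Ge$, $W=\int_0^1xw^2\,dx$ and $v=(u+u^*)/2$. Since $u^*u^*_x-uu_x=(ve)_x$,
two integrations of the error equation give, up to a function affine in $x$,
\[
w_t+e_x-e_{xxx}=g:=G\res_{int}-\int_0^xve\,dy,\qquad
|g|\le\|\res_{int}\|+|v|_\infty\|e\| .
\]
We multiply by $2xw$ and integrate, which removes the affine function. From
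$w_{xx}=e$ we have
\begin{gather*}
2xw(e_x-e_{xxx})=5e^2-2(w+xw_x)e-\Phi_x,\\
\Phi=x\,(2we_{xx}-2w_xe_x+e^2-2we)-2we_x+4w_xe .
\end{gather*}
The bounds $|w|,|w_x|\le\|e\|$ give $2\int_0^1(w+xw_x)e\,dx\le4\|e\|^2$ and,
suppressing $t$,
\[
\Phi\big|_0^1\le
\|e\|\big(2|e_{xx}(1)|+4|e_x(1)|+6|e(1)|+2|e_x(0)|+4|e(0)|\big)+e(1)^2
\le\sqrt{76}\,r\|e\|+r^2 .
\]
Also $2\int_0^1x|w|\,dx\le\sqrt{2W}$. By Young's inequality,
\begin{align*}
W'+\|e\|^2&\le\sqrt{76}\,r\|e\|+r^2
+\sqrt{2W}\,\big(\|\res_{int}\|+|v|_\infty\|e\|\big)\\
&\le\tfrac12\|e\|^2+\gamma W+\|\res_{int}\|^2+77r^2 .
\end{align*}
Multiply by $\exp(-\gamma t)$, integrate over $[0,T]$, and use $W(T)\ge0$ and
$W(0)\le I_{tb}/2$.
\end{proof}

\section{Camassa-Holm equation}
\label{sec:4}
\subsection{The underlying PDE}
For $\kappa\in\R$, the problem is
\begin{equation}\label{eq:ch}
\begin{gathered}
u_t-u_{txx}+3uu_x+2\kappa u_x=2u_xu_{xx}+uu_{xxx},\\
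u(x,0)=u_0(x),\qquad u=u_{xx}=0\ \text{ at }x=0,1 .
\end{gathered}
\end{equation}
In terms of the momentum $m=u-u_{xx}+\kappa$, the equation is
$m_t+um_x+2u_xm=0$.

\subsection{PINNs}
With $m^*=u^*-u^*_{xx}+\kappa$, the residuals of \cite{BKMM} are
\begin{gather*}
\res_{int}=m^*_t+u^*m^*_x+2u^*_xm^*,\qquad
\res_{tb}=(e^2+e_x^2)^{1/2}\big|_{t=0},\\
\res_{sb}=\big(e(0,t),\,e(1,t),\,e_{xx}(0,t),\,e_{xx}(1,t)\big).
\end{gather*}

\subsection{Estimate on the generalization error}
\begin{theorem}[{\cite[Theorem 4.2]{BKMM}}]\label{thm:ch}
Let $u\in C^3((0,1)\times(0,T))$ be a classical solution of \eqref{eq:ch} for
which the following constants are finite:
\begin{align*}
C_2^2&=2\big(|\kappa|+\cn{u^*}{0}{2}+\cn{u}{0}{2}\big),\qquad
C_4=\tfrac12+3\cn{u^*}{0}{1}+\tfrac32\cn{u}{0}{3},\\
C_3^2&=8\,T^{1/2}\Big(\cn{u^*}{1}{1}+\cn{u}{1}{1}
+\cn{u}{0}{1}\big(\cn{u^*}{0}{1}+\cn{u}{0}{1}\big)\Big).
\end{align*}
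Then \eqref{eq:bound} holds.
\end{theorem}
\begin{proof}
With $\mu=m^*-m=e-e_{xx}$, the error solves the linear equation
\[
\mu_t+(em^*_x+2e_xm^*)+(u\mu_x+2u_x\mu)=\res_{int}.
\]
Put $S=e^2+e_x^2-2ee_{xx}$, so that $S_x=2e\mu_x$. Multiplied by $2e$, the three
terms on the left become
\begin{align*}
2e\mu_t&=(e^2+e_x^2)_t-(2ee_{xt})_x,\\
2e(em^*_x+2e_xm^*)&=(2m^*e^2)_x,\\
2e(u\mu_x+2u_x\mu)&=(uS-2u_xee_x)_x+u_x(3e^2+e_x^2)+2u_{xx}ee_x .
\end{align*}
At $x=0,1$ we have $u=0$, so the total flux there is
$2m^*e^2-2e(e_{xt}+u_xe_x)$. Integration in $x$ gives \eqref{eq:energy} for
$E=\|e\|^2+\|e_x\|^2$, with
\[
a=4|e_{xt}+u_xe_x|_\infty,\qquad b=2|m^*|_\infty,\qquad
c=3|u_x|_\infty+|u_{xx}|_\infty ,
\]
and Lemma \ref{lem} applies. (If $u$ is not $C^3$ up to the boundary, integrate
over $(\delta,1-\delta)$ and let $\delta\to0$. Finiteness of the constants makes
$u$, $u_x$ and $E$ Lipschitz, and $S$ bounded.)
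\end{proof}

\begin{remark}
The hypothesis $\kappa>0$ of \cite{BKMM} was not used, and neither were the two
residuals $e_{xx}(0,t)$ and $e_{xx}(1,t)$. The rate $c$ does not depend on the
network, as in \cite[Example 15]{GZ}.
\end{remark}

\section{Benjamin-Ono equation}
\label{sec:5}
\subsection{The underlying PDE}
The periodic problem is
\begin{equation}\label{eq:bo}
u_t+uu_x+Hu_{xx}=0,\qquad u(x,0)=u_0(x),\qquad u(x+1,t)=u(x,t).
\end{equation}
Here $H$ is the periodic Hilbert transform, as in \cite[section 5.4]{BKMM}. It
multiplies the $n$-th Fourier coefficient of a function in $L^2(0,1)$ by
$-i\operatorname{sgn}n$. In particular it annihilates constants, and
$\|Hf\|\le\|f\|$.

\subsection{PINNs}
We restrict the network to $0\le x\le1$ and set
\begin{gather*}
\res_{int}=u^*_t+u^*u^*_x+H(u^*_{xx}),\qquad \res_{tb}=e(\cdot,0),\\
\res_{sb}=(j_0,j_1),\qquad j_0=u^*(1,t)-u^*(0,t),\quad
j_1=u^*_x(1,t)-u^*_x(0,t).
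\end{gather*}
The proof in \cite{BKMM} uses only $j_0$ as boundary residual, and it appeals to
the periodicity of $u^*$. When $j_1\equiv0$, and so in every case covered by that
proof, the next theorem is \cite[Theorem 5.2]{BKMM}. The constants called
$C_2,C_3$ there are our $C_3,C_4$.

\subsection{Estimate on the generalization error}
\begin{theorem}\label{thm:bo}
Let $u\in C^3([0,1]\times[0,T])$ be a classical solution of \eqref{eq:bo}. Then
\eqref{eq:bound} holds with
\begin{gather*}
C_2=0,\qquad C_4=\tfrac12+\cn{u^*}{0}{1}+\tfrac12\cn{u}{0}{1},\\
C_3^2=2\,T^{1/2}\Big(\cn{u^*}{0}{2}+\cn{u}{0}{2}
+|u|_\infty\big(|u|_\infty+|u^*|_\infty\big)\Big).
\end{gather*}
\end{theorem}
\begin{proof}
The analogue of \eqref{eq:law} is
\[
(e^2)_t+(ue^2)_x+2eHe_{xx}=2e\,\res_{int}+(u_x-2u^*_x)e^2 .
\]
Since $u$ is periodic, $j_0$ and $j_1$ are also the jumps of $e$ and $e_x$. Thus
$ue^2|_0^1$ has modulus at most $2|u|_\infty|e|_\infty r$.

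The polynomial $p=j_0(x-\frac12)+\frac12j_1(x-\frac12)^2$ has the same two jumps,
and $\|p\|^2=j_0^2/12+j_1^2/320\le r^2/4$. So $z=e-p$ and $z_x$ have no jump, and
the Fourier coefficients of $z_{xx}$ are $-4\pi^2n^2\hat z_n$. As $z$ is real,
$\int_0^1zHz_{xx}\,dx=4\pi^2i\sum_nn|n|\,|\hat z_n|^2=0$. Moreover
$Hz_{xx}=He_{xx}$, because $p_{xx}$ is constant in $x$. Therefore
\[
\Big|2\int_0^1eHe_{xx}\,dx\Big|=\Big|2\int_0^1pHe_{xx}\,dx\Big|
\le r\,|e_{xx}|_\infty .
\]
Lemma \ref{lem} applies to $E=\|e\|^2$, with
$a=|e_{xx}|_\infty+2|u|_\infty|e|_\infty$, $b=0$ and $c=|u_x-2u^*_x|_\infty$.
\end{proof}

\subsection{Necessity of the second boundary residual}
\label{sec:54}
\begin{proposition}\label{prop}
Let $T=1/(2\pi)$. There are a smooth solution $u$ of \eqref{eq:bo} and a $\tanh$
network $u^*$ for which the bound of Theorem \ref{thm:bo}, with $\res_{sb}=j_0$
in place of $(j_0,j_1)$, fails for all sufficiently large
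$N_{int},N_{tb},N_{sb}$.
\end{proposition}
\begin{proof}
For $u$ we take a periodic wave of Benjamin \cite{Ben}. Given $0<q<1$, let
\[
P(\xi)=\sum_{n\in\Z}q^{|n|}\exp(2\pi in\xi),\qquad
\sigma=\frac{1+q^2}{1-q^2}.
\]
The Fourier coefficients of $P^2$ are $(|n|+\sigma)q^{|n|}$, so
$HP'=2\pi(P^2-\sigma P)$. Hence $u=d-4\pi P(x-(d-2\pi\sigma)t)$ solves the
equation for every $d$. With $d=4\pi+\delta/6$ and $q=\delta/(8\pi^3)$,
\[
u=\delta\big(\tfrac16-\pi^{-2}\cos(2\pi x-4\pi^2t)\big)+O(\delta^2)
\quad\text{in }C^2([0,1]\times[0,T]).
\]
Let $f$ be the multiple of $\tanh(1+y)+\tanh(1-y)$ with $f''(0)=-2$, and put
\[
u^*=\delta v_h,\qquad
v_h(x)=\tfrac14+h^{-2}\big(f(h(x-\tfrac12))-f(0)\big).
\]
This is a network with two hidden neurons, and $j_0=0$ because $f$ is even. As
$h\to0$ we have $v_h\to x(1-x)$ in $C^2[0,1]$, so $\|Hv_h''\|\to\|H(-2)\|=0$.

Let first $N_\bullet\to\infty$, then $\delta\to0$, and then $h\to0$. By
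\eqref{eq:quad}, the first limit turns the right side of \eqref{eq:bound} into
$C_1(I_{tb}^{1/2}+I_{int}^{1/2})$. In the other two, $I_{int}/\delta^2\to0$ and
$C_1^2\to T+T^2\exp(T)<2T$. Since
$x(1-x)=\frac16-\pi^{-2}\sum_{n\ge1}n^{-2}\cos2\pi nx$, we also have, uniformly
in $t$,
\[
\delta^{-2}\|e\|^2\to\pi^{-4}\big(\eta+1-\cos4\pi^2t\big),\qquad
\eta=\tfrac12\sum_{n\ge2}n^{-4}<1 .
\]
After squaring and dividing by $\delta^2$, the left side of \eqref{eq:bound}
tends to $\pi^{-4}T(1+\eta)$. The right side tends to a number below
$2\pi^{-4}T\eta$, which is smaller.
\end{proof}

We do not claim that an optimizer would return this network. The example shows
that $j_1$ cannot be omitted from an argument that, like ours and that of
\cite{BKMM}, makes no use of how $u^*$ was trained.

\section{Discussion}
Once the error equation is written as a linear equation, the bounds of
\cite{BKMM} can be read off from a balance law. The source term determines $C_4$,
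and the boundary terms determine $C_2$ and $C_3$. The proof of Lemma \ref{lem}
bounds $T^{1/2}\max_t\|e\|$ by the same expression, so the estimates also hold
uniformly in time.

The boundary terms show which residuals the estimates require. For Camassa-Holm,
two of the four can be left out. For Benjamin-Ono, one has to be added unless the
ansatz already matches slopes. For Kawahara, the five residuals control the error
linearly. The constants of Theorems \ref{thm:kaw} and \ref{thm:lin} are not
comparable, so the second does not replace the first. As in \cite{BKMM}, all
these estimates are a posteriori and concern classical solutions. They do not
assert that training makes the loss small.

\end{document}
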